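\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hC}{\widehat{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\price}{price}

\title{The Price of Imputing Once:\\ Sharp Limits on Reusing Low Order Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An incomplete dataset is usually imputed once and then used for many regressions. RIFLE \citep{rifle} instead solves a robust problem for each regression. Its authors also propose solving once and reusing the result, and they leave the resulting loss unquantified. We determine when a single second-moment matrix, however chosen, can replace robust inference. Suppose that each entry of an $n\times d$ Gaussian table is observed with probability $\rho$. RIFLE competes with the best predictor of bounded $\ell_1$ norm on every missing pattern once $n\rho^2$ is polylogarithmic in $d$. We prove that every method based on one matrix needs $n\rho^2$ of order $d$, up to logarithms, and that this order suffices. In between, every such method can have a risk that exceeds RIFLE's by a factor polynomial in $d$. For merged datasets, a loss remains even with unlimited data. It is bounded independently of $d$ if and only if the overlap graph is chordal. For a connected chordal graph with $m$ maximal cliques, the worst-case factor is at most $(1+\sqrt m)^2/4$. This value is exact when $m$ is a power of four and asymptotically exact in general. For four datasets in a ring, the factor is $\Theta(d)$. Averaging over any number of valid imputations does not reduce these factors.
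\end{abstract}

\section{Introduction}
Much of the appeal of imputation comes from a division of labor \citep{rubin87}. One party fills in a table, and other parties choose their own targets and predictors and run standard software. For least squares, everything the first party passes on is contained in one matrix, the second moments of the completed table. Imputers that fit a joint Gaussian model also reduce the data to one matrix, from which they derive a regression for each missing pattern.

\citet{rifle} argue for a different approach when samples are small, many entries are missing, or the table comes from merging studies. Their method, RIFLE, builds a set of plausible moment matrices and minimizes the worst-case risk of the regression at hand. Their experiments favor it over imputation followed by regression, but their theorems do not compare the two.

The same comparison arises inside RIFLE. Each missing pattern calls for a new min-max problem. Section~3.4 of their paper therefore offers a shortcut: compute one worst-case matrix and restrict it to each pattern. The authors note that this may be suboptimal. It is natural to hope that a better matrix would remove the loss.

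In this paper, we ask whether \emph{any} single matrix can do the work of robust inference. We answer this question in both settings that motivate RIFLE.

\medskip\noindent\textbf{Contributions:}
\begin{enumerate}
\item For entries missing completely at random (MCAR), we prove an exponential gap in sample size between RIFLE and all methods that use one matrix (Theorem~\ref{thm:lower}). This covers every imputer followed by least squares or ridge regression, every covariance estimator used as a plug-in, and RIFLE's shortcut. It holds for a single target that is known in advance.
\item We show that this lower bound is tight up to logarithms. We also repair the shortcut when the distribution of patterns is given and only the average risk matters (Theorem~\ref{thm:enough}).
\item For merged datasets, we determine the order of the loss for every connected overlap graph. For chordal graphs we find its leading constant (Theorem~\ref{thm:merge}). For the overlap graph of the three-study example that opens the RIFLE paper, the worst-case factor is exactly $9/4$.
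\end{enumerate}
Appendix~\ref{app:related} reviews earlier work and identifies the ideas that we borrow.

\section{Imputing Once versus Solving Each Task}
Let $x\in\R^d$, $d\ge2$, be a centered random vector. A \emph{task} $t=(j,S)$ consists of a target $j$ and a \emph{pattern} $S\subseteq[d]\setminus\{j\}$ of available variables. If $x$ has covariance $C$, a predictor $\theta\in\R^S$ has risk
\[
R_C(t,\theta)=\E(x_j-\theta^Tx_S)^2=v^TCv,\qquad v=e_j-\theta .
\]
We call $v$ the residual vector, and we pad vectors with zeros where needed. A \emph{rule} assigns a predictor $\theta_t$ to each task.

Given a nonempty compact convex set $\cC$ of positive semidefinite matrices, the \emph{robust rule} chooses a minimizer $\theta^{\rm rob}_t$ in
\begin{equation}\label{eq:robust}
V_t=\min_{\theta\in\R^S}\ \max_{C\in\cC}\ R_C(t,\theta).
\end{equation}
When $\cC$ is an entrywise box, this is RIFLE run separately on each task, written for the joint matrix of features and target and without the ridge term.

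A \emph{one-matrix rule} fixes a matrix $\hC\succeq0$, which need not belong to $\cC$, and uses
\begin{equation}\label{eq:plug}
\theta_t(\hC)=\hC_{SS}^{+}\hC_{Sj},
\end{equation}
where $+$ denotes the Moore--Penrose inverse. Least squares on a completed table, or on a stack of completed tables, has this form. So does ridge regression with a penalty $\lambda$ common to all tasks, since $\lambda I$ can be added to $\hC$. For a fixed target, so does RIFLE's shortcut $(C^*_{SS}+\lambda I)^{-1}b^*_S$: the entry $\hC_{jj}$ does not appear in \eqref{eq:plug} and can be chosen large enough that $\hC\succeq0$.

Throughout, $|\cdot|$ is the Euclidean norm of a vector. The constants $c_0,c_1,\dots$ and those in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Linear Regression with Randomly Missing Values}\label{sec:mcar}
We observe $n$ independent rows from $N(0,\Sigma)$, where $\Sigma_{ii}\le1$ for all $i$. Each entry is revealed independently with a known probability $\rho\in[1/d,1]$. Risk is measured under the true $\Sigma$, and the benchmark is
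\[
R^*_t=\min\{R_\Sigma(t,\theta):\ \theta\in\R^S,\ \|\theta\|_1\le3\}.
\]

\subsection{Performance of RIFLE on All Patterns}
Let $C_0$ be the pairwise estimator, which averages $x_ix_k$ over the rows that contain both entries. We use the box
\[
\mathcal B=\{C\succeq0:\ \max_{i,k}|(C-C_0)_{ik}|\le\delta\},\qquad \delta=c_1\sqrt{\frac{\log d}{n\rho^2}},
\]
with a common radius in place of RIFLE's bootstrap radii. The following guarantee is the persistence argument of \citet{gr04}.

\begin{lemma}\label{lem:rifle}
Let $c_1$ be large enough and $n\rho^2\ge c_1\log d$. Then $\Sigma\in\mathcal B$ with probability at least $0.9$. On this event, the robust rule for $\mathcal B$ satisfies $R_\Sigma(t,\theta_t^{\rm rob})\le R_t^*+32\delta$ for every task $t$.
\end{lemma}

\subsection{A Lower Bound for Every One-Matrix Method}
A \emph{one-matrix method} is any measurable, possibly randomized, map from the data to a matrix $\hC\succeq0$. It may know the target and use unlimited computation. The matrix $\hC=\Sigma$ is optimal for every task, so a good matrix always exists. The next theorem shows that, unlike a good rule, it cannot be learned from few rows.

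\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ with the following property. Fix a target $j$, and let $K\ge1$ satisfy
\[
1\le n\rho^2\le\frac{c_0\,d}{K^3\log^3d}.
\]
For every one-matrix method there is a covariance matrix $\Sigma$ such that, with probability at least $0.9$, some task $t=(j,S)$ has
\[
R_\Sigma\big(t,\theta_t(\hC)\big)\ \ge\ K\,R^*_t+\frac{c_0}{K^3\log^2d}.
\]
\end{theorem}

\begin{corollary}\label{cor:ratio}
If in addition $n\rho^2\ge c_2K^8\log^5d$ for a large enough constant $c_2$, then with probability at least $0.8$ some task $t=(j,S)$ has
\[
R_\Sigma\big(t,\theta_t(\hC)\big)\ \ge\ K\,R_\Sigma(t,\theta^{\rm rob}_t).
\]
\end{corollary}

The ratio of risks is therefore unbounded throughout the range $\log^5d\ll n\rho^2\ll d/\log^3d$. At $n\rho^2=d^{8/11}$ it is $\Omega(d^{1/11}/\log d)$.

All proofs are in Appendix~\ref{app:proofs}. In the hard instance, the features contain the intermediate values of a fast Walsh--Hadamard transform. Each gate of the transform gives an exact predictor with three terms, so a good rule must respect it. Regressions derived from one matrix compose. A one-matrix rule must therefore respect the whole transform, which commits it to dense predictors on other patterns. The errors of these predictors point in very many directions. To keep all of them away from one hidden direction of high variance, the method must learn nearly $d$ bits about that direction.

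\subsection{When One Matrix Suffices}
\begin{theorem}\label{thm:enough}
\textbf{(a) Large samples.} There is a one-matrix method that, with probability at least $0.9$, satisfies
\[
R_\Sigma\big(t,\theta_t(\hC)\big)\le R_t^*+O\Bigg(\sqrt{\frac{d\log^3(nd)}{n\rho^2}}\Bigg)\qquad\text{for every task }t.
\]
\textbf{(b) A given distribution of tasks.} Let $\pi$ be a distribution on tasks. Let $C_\pi$ maximize over $\mathcal B$ the concave function
\[
F(C)=\E_{t\sim\pi}\min_\theta R_{C+\delta I}(t,\theta),
\]
and put $\hC=C_\pi+\delta I$. If $\Sigma\in\mathcal B$, then $\E_{t\sim\pi}R_\Sigma(t,\theta_t(\hC))\le\E_{t\sim\pi}R_t^*+42\delta$.
\end{theorem}

Take $K=1$ in Theorem~\ref{thm:lower} and ask for excess risk below $c_0/\log^2d$ on all patterns. RIFLE needs $O(\rho^{-2}\log^5d)$ rows. By Theorem~\ref{thm:lower} and part~(a), the best one-matrix method needs $d/\rho^2$ rows, up to logarithms. Part~(b) shows how to solve once when the patterns of interest are known: use the worst-case matrix for their average risk. Theorem~\ref{thm:lower} shows that no matrix learned from few rows has this guarantee for every $\pi$.

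\section{Linear Regression on Merged Datasets}\label{sec:merge}
\subsection{The Overlap Graph and the Price of a Rule}
Group the variables into blocks according to the datasets in which they appear. The \emph{overlap graph} $G$ has one vertex for each block, and two blocks are adjacent if some dataset contains both. We write $|G|$ for the number of vertices. With unlimited data, the covariances within blocks and between adjacent blocks are known. Let $\cC_G(\Sigma)$ be the set of matrices $C\succeq0$ that agree with $\Sigma$ on these entries. We call its members \emph{completions}, and we use this set in \eqref{eq:robust}.

The \emph{price} of a rule is the least $\alpha\in[1,\infty]$ such that
\[
\max_{C\in\cC_G(\Sigma)}R_C(t,\theta_t)\le\alpha V_t\qquad\text{for every task }t,
\]
with $\alpha=\infty$ if no finite value works. The robust rule has price one. We allow an imputer to use either a one-matrix rule or a \emph{pooled rule}. A pooled rule is a convex combination $\sum_k\mu_k\theta_t(C_k)$ over any finite number of completions, where the $C_k$ and $\mu_k$ do not depend on $t$. This is the point estimate of multiple imputation when the completed tables are large and reproduce the known moments.

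Let $\price(G,d)$ be the infimum of the price over both kinds of rule, in the worst case over instances. An instance is an assignment of at most $d$ variables to the blocks, which may be empty, together with a matrix $\Sigma\succeq0$.

\subsection{The Price for Every Overlap Graph}
A graph is \emph{chordal} if it has no induced cycle of length four or more.

\begin{theorem}\label{thm:merge}
\textbf{(a) Chordal graphs.} If $G$ is chordal and has $m$ maximal cliques, then for every $d$,
\[
\price(G,d)\le\frac{(1+\sqrt m)^2}{4}.
\]
Suppose also that $G$ is connected and $d\ge2m|G|$. Then equality holds whenever $m$ is a power of four. For every $m$ we have $\price(G,d)\ge m/16$, and $\price(G,d)=(1+o(1))\,m/4$ as $m\to\infty$, uniformly in $G$.

\smallskip\noindent\textbf{(b) All other graphs.} If $G$ has an induced cycle of length $\ell\ge4$, then
\[
\frac{d}{48\,\ell}\le\price(G,d)\le\frac{(1+\sqrt d)^2}{4}.
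\]
Each upper bound is achieved by the one-matrix rule of a single completion.
\end{theorem}

The completion in part~(a) is the usual conditional-independence imputation. It is thus optimal in the worst case, exactly so when $m$ is a power of four, although we never assume that conditional independence is true.

Figure~1 of \citet{rifle} merges three studies, which measure $(x_1,\dots,x_{40},y)$, $(x_{30},\dots,x_{80})$ and $(x_{70},\dots,x_{100},y)$. The overlap graph is chordal. It has four maximal cliques: one for each study, and one formed by the three shared blocks. So one imputation serves every regression within a factor $9/4$, whatever the block sizes, and no smaller factor works for all block sizes. With four studies in a ring, the worst-case factor grows linearly in the number of variables.

\medskip\noindent\textbf{Limitations and Future Directions:} Our lower bounds concern the worst task and analysts who use \eqref{eq:plug}. They do not apply to an analyst who runs a sparse, robust or nonlinear fit for each task. Theorem~\ref{thm:lower} does not cover averages of coefficients over several matrices. We do not claim that its powers of $K$ and $\log d$ are optimal, and we do not know whether its additive term can be made independent of $d$. The lower bounds in Theorem~\ref{thm:merge} use several targets. All hard instances contain exact linear relations among the variables. Remark~\ref{rem:pd} removes these for one-matrix rules, but not for pooled rules.

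\medskip\noindent\textbf{Conclusion:} No choice of imputer lets one completed table replace robust inference for all regressions in the regimes that RIFLE was designed for. With randomly missing entries, one matrix catches up only when $n\rho^2$ is about $d$. With merged studies, the loss is independent of the dimension exactly when the overlap graph is chordal.

\appendix
\section{A Review of Related Work}\label{app:related}
Rates for a single regression with missing covariates are studied by \citet{lw12} and, including blockwise patterns, by \citet{rb26}. \citet{lounici} and \citet{cz16} give rates for covariance estimation in matrix norms. Lower bounds in those norms do not imply Theorem~\ref{thm:lower}, because a matrix far from $\Sigma$ may still give good predictors. \citet{vphk26} and \citet{ckk26} establish barriers caused by missingness that depends on the values, whereas our barrier holds under MCAR.

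The closest positive result is that of \citet{kuchi}. With complete data and suitable conditioning, the sample covariance gives accurate regressions on all sets of $k$ predictors once $n$ is large compared with $k\log d$. Theorem~\ref{thm:lower} shows that, for any covariance estimator, the size of the pattern cannot be replaced by the $\ell_1$ norm of the competing predictor. \citet{lemorvan} show that almost any imputation is asymptotically harmless if a universally consistent learner follows it. \citet{meng} studies the validity of inference when the imputer and the analyst use different models.

Multiple imputation for merged files goes back to \citet{rubin86}. The maximum-determinant completion is due to \citet{dempster}. \citet{grone} prove that chordality characterizes when locally valid covariances always have a completion, and \citet{agler} develop the dual theory. In our instances a completion always exists, and the question is how well it predicts. Maximum entropy is minimax for one fixed loss \citep{gd04}, and Theorem~\ref{thm:enough}(b) is an instance of that principle. We know of no earlier bound on how close one completion can come to being minimax for all regressions at once.

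Several ingredients of our proofs are classical. The factor $d$ for the maximum determinant comes from the argument of \citet{john}. The constant $(1+\sqrt m)/2$, the subspaces that attain it, and the use of trace duality come from the theory of projection constants \citep{kll}. The cancellation used on the four-cycle is the one behind the bound of \citet{tsirelson}. Theorem~\ref{thm:enough}(a) applies a standard inequality to the estimator of \citet{lounici}.

\section{Proofs of Lemmas and Theorems}\label{app:proofs}
We use two published inequalities.
\begin{itemize}
\item \citep{talagrand} If $f:\R^D\to\R$ is convex and $\Lambda$-Lipschitz and $s$ is uniform on $\{\pm1\}^D$, then $\Pr(|f(s)-\E f|\ge\tau)\le c_3\exp(-\tau^2/(c_3\Lambda^2))$.
\item \citep{rudelson} Let $\xi_1,\dots,\xi_n\in\R^d$ be i.i.d.\ with $\E\xi_1\xi_1^T\preceq I$, and let $\tau=n^{-1}\log(2d)\,\E\max_i|\xi_i|^2$. Rudelson's lemma and symmetrization give $\E\|n^{-1}\sum_i\xi_i\xi_i^T-\E\xi_1\xi_1^T\|_{\rm op}=O(\sqrt\tau+\tau)$.
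\end{itemize}

\subsection{Randomly Missing Values: The Lower Bound}
\textbf{The instance.} Let $M=2^{10}K$ and $D=2^L$. For $1\le\ell\le L$, define the orthogonal $D\times D$ matrices
\[
B_\ell=-I_{2^{\ell-1}}\otimes\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes I_{2^{L-\ell}},\qquad H_0=I,\qquad H_\ell=B_\ell H_{\ell-1}.
\]
Each row of $B_\ell$ has two nonzero entries, and their sum is $0$ or $-\sqrt2$. All entries of $H_L$ equal $\pm D^{-1/2}$. For $s\in\{\pm1\}^D$, take independent variables
\[
y\sim N(0,M),\qquad g\sim N(0,I_D/M),\qquad z\sim N(0,\,I_D+Mss^T/D),
\]
and set
\[
u^\ell=y\mathbf 1+H_\ell(z+g),\qquad 0\le\ell\le L.
\]
The target is $y$, and the features are the coordinates of $z,u^0,\dots,u^L$. Let $\Sigma_s$ be their joint covariance. We rescale it at the end of the proof.

For an index $a=(\ell,i)$, write $u_a=u^\ell_i$, and let $h_a$ be row $i$ of $H_\ell$, viewed as a column vector. Consider a predictor $\phi^Tz+\sum_a\theta_au_a$, and put
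\[
b=1-\sum_a\theta_a,\qquad h=\sum_a\theta_ah_a,\qquad q=h+\phi .
\]
Its error is $by-h^Tg-q^Tz$, so its risk under $\Sigma_s$ is
\begin{equation}\label{eq:risk}
Mb^2+\frac{|h|^2}{M}+|q|^2+\frac MD(s^Tq)^2 .
\end{equation}

Call $s$ \emph{regular} if $M(h_a^Ts)^2\le D$ for every $a$. In that case each $u_a-y$ has variance at most $3$, and every variable has variance at most $2M$. Let $\epsilon=(2^{14}KL)^{-2}$. We say that $\hC$ \emph{serves} $s$ if $s$ is regular and, under $\Sigma_s$, the rule \eqref{eq:plug} has risk strictly below $KR_t^*+\epsilon$ for every task $t$ with target $y$.

\begin{lemma}\label{lem:list}
If $D\ge2^{14}K$, then any $\hC\succeq0$ serves at most a fraction $c_4e^{-D/(c_4K)}$ of $\{\pm1\}^D$.
\end{lemma}

\begin{proof}
We have $\theta_t(\hC+\eta I)\to\theta_t(\hC)$ as $\eta\downarrow0$, and there are finitely many tasks and sign vectors. We may therefore assume $\hC\succ0$. Suppose that $\hC$ serves some $s$, and fix $S\subseteq[D]$.

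\emph{Step 1: patterns with one $u$-variable.} On the pattern $(z_S,u_a)$, the predictor $u_a$ shows that $R_t^*\le3$. Hence the fitted predictor $\phi^Tz+\theta u_a$ has risk at most $4K$. By \eqref{eq:risk}, $M(1-\theta)^2\le4K$, so $\theta\ge1/2$. Define
\[
q_a=q_a(S)=h_a+\phi/\theta .
\]
This vector depends on $\hC$ but not on $s$. Using \eqref{eq:risk} again,
\begin{equation}\label{eq:qbounds}
|q_a|\le4\sqrt K,\qquad |s^Tq_a|\le\sqrt{16KD/M}=\sqrt D/8 .
\end{equation}
Let $Q^\ell$ be the $D\times D$ matrix with rows $q_{(\ell,i)}^T$.

\emph{Step 2: the first layer.} If $i\notin S$, then $Q^0_{ii}=1$, because $\phi$ is supported on $S$. If $i\in S$, the predictor $u^0_i-z_i$ is available and has risk $1/M$. The fitted predictor then has risk at most $K/M+\epsilon\le2^{-9}$, which gives $|Q^0_{ii}|\le1/8$. Put $\sigma_i=1$ for $i\notin S$ and $\sigma_i=-1$ for $i\in S$. Then
\begin{equation}\label{eq:first}
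\tr\big(\diag(\sigma)Q^0\big)\ge D-|S|-D/8 .
\end{equation}

\emph{Step 3: regressions from one matrix compose.} Let $\beta$ and $\gamma_a$ be the coefficient vectors obtained by regressing $y$ and $u_a$ on $z_S$ under $\hC$. Take any pattern made of $z_S$ and some $u$-variables, with fitted predictor $\phi^Tz+\sum_a\theta_au_a$. The normal equations for $z_S$ give $\phi=\beta-\sum_a\theta_a\gamma_a$. Let $P$ be the orthogonal projection onto $\beta^\perp$. Then $Pq=\sum_a\theta_aP(h_a-\gamma_a)$. For the patterns of Step~1, this says that $Pq_a=P(h_a-\gamma_a)$. Therefore, on every such pattern,
\begin{equation}\label{eq:compose}
Pq=\sum_a\theta_aPq_a .
\end{equation}

\emph{Step 4: the gates.} Let $a=(\ell,i)$ with $\ell\ge1$. Row $i$ of $B_\ell$ gives $h_a=\omega_1h_{a_1}+\omega_2h_{a_2}$, where $a_1\ne a_2$ lie in layer $\ell-1$ and $|\omega_1|=|\omega_2|=2^{-1/2}$. Thus
\[
u_a-\omega_1u_{a_1}-\omega_2u_{a_2}=(1-\omega_1-\omega_2)\,y,\qquad 1-\omega_1-\omega_2\in\{1,1+\sqrt2\}.
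\]
This is an exact predictor of $\ell_1$ norm at most $1+\sqrt2<3$. So the fitted predictor on the pattern $(z_S,u_a,u_{a_1},u_{a_2})$ has risk below $\epsilon$. Put $p_k=\theta_{a_k}+\omega_k\theta_a$ for $k=1,2$. Then $h=p_1h_{a_1}+p_2h_{a_2}$, and these two rows are orthonormal. By \eqref{eq:risk},
\[
|q|\le\sqrt\epsilon,\qquad |b|,\ |p_1|,\ |p_2|\le\sqrt{M\epsilon}\le2^{-9}.
\]
Since $1-b=(1-\omega_1-\omega_2)\theta_a+p_1+p_2$, we get $\theta_a\ge1/3$. Identity \eqref{eq:compose} reads
\[
Pq=\theta_aP(q_a-\omega_1q_{a_1}-\omega_2q_{a_2})+p_1Pq_{a_1}+p_2Pq_{a_2}.
\]
Together with \eqref{eq:qbounds}, this yields
\[
|P(q_a-\omega_1q_{a_1}-\omega_2q_{a_2})|\le3\big(\sqrt\epsilon+8\sqrt{MK\epsilon}\big)\le864K\sqrt\epsilon\le\frac1{16L}.
\]
Hence $\|(Q^\ell-B_\ell Q^{\ell-1})P\|_F\le\sqrt D/(16L)$. The matrices $B_\ell$ are orthogonal, so telescoping gives $\|(Q^L-H_LQ^0)P\|_F\le\sqrt D/16$. The nuclear norm of this matrix is therefore at most $D/16$. The remainder $(Q^L-H_LQ^0)(I-P)$ has rank at most one, and its Frobenius norm is at most $8\sqrt{KD}\le D/16$. So $Q^L-H_LQ^0$ has nuclear norm at most $D/8$, and \eqref{eq:first} gives
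\begin{equation}\label{eq:trace}
\tr\big(\diag(\sigma)H_L^TQ^L\big)\ge D-|S|-D/4 .
\end{equation}

\emph{Step 5: the errors point in many directions.} Define
\[
f(r)=\max_{S\subseteq[D],\ i\in[D]}|r^Tq_{(L,i)}(S)|,\qquad r\in\R^D .
\]
This function depends only on $\hC$. It is convex and $4\sqrt K$-Lipschitz. Choose $S$ uniformly at random, and let $r^{(i)}=\sqrt D\diag(\sigma)h_{(L,i)}$. For each fixed $i$, the vector $r^{(i)}$ is uniform on $\{\pm1\}^D$. By \eqref{eq:trace}, the mean of $f$ on the cube satisfies
\[
\E f\ \ge\ \E_S\,\frac1D\sum_i(r^{(i)})^Tq_{(L,i)}(S)=\frac1{\sqrt D}\,\E_S\tr\big(\diag(\sigma)H_L^TQ^L\big)\ \ge\ \frac{\sqrt D}4 .
\]
By \eqref{eq:qbounds}, every $s$ that $\hC$ serves has $f(s)\le\sqrt D/8$. Talagrand's inequality with $\tau=\sqrt D/8$ completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
Let $D=2^L$ be the largest power of two with $1+(L+2)D\le d$. Pad the instance with independent standard normal variables. Then $D=\Omega(d/\log d)$, and the hypothesis gives $D/K=\Omega(c_0^{-1}\log^2d)$. For small $c_0$, Lemma~\ref{lem:list} applies. Draw $s$ uniformly. By Hoeffding's inequality, it is regular with probability at least $1-2de^{-D/(2M)}\ge1/2$.

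We bound the mutual information $\mathcal I$ between $s$ and the data. Revealing $y$ and $g$ in every row can only increase it. The observed entries of a row are then equivalent to $\Pi z$, together with variables independent of $z$ and $s$. Here $\Pi$ is an orthogonal projection determined by the mask, and its rank $k$ is at most the number of observed entries. Relative to the model $z\sim N(0,I)$, the Kullback--Leibler divergence of the row, given its mask, is
\[
\tfrac12\big(\tau-\log(1+\tau)\big)\le\tau^2/4,\qquad \tau=Ms^T\Pi s/D .
\]
We have $\E_s(s^T\Pi s)^2\le k^2+2k\le3k^2$ and $\E k^2\le\rho^2d^2+\rho d\le2\rho^2d^2$. Therefore
\[
\mathcal I\le\frac{2nM^2\rho^2d^2}{D^2}=O(c_0D/K).
\]

Let $\mathcal E$ be the event that the output $\hC$ serves $s$. If $\hC$ and $s$ were independent, Lemma~\ref{lem:list} would bound its probability by $c_4e^{-D/(c_4K)}$. The data processing inequality, applied to the indicator of $\mathcal E$, gives
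\[
\Pr(\mathcal E)\le\frac{\mathcal I+\log2}{D/(c_4K)-\log c_4}\le0.05
\]
for small enough $c_0$. Hence some regular $s$ is served with probability at most $0.1$. Finally, divide all variables by $\sqrt{2M}$. This leaves coefficients unchanged, makes all variances at most one, and divides risks by $2M$. The additive term becomes $\epsilon/(2M)=\Omega(K^{-3}\log^{-2}d)$. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:ratio}:}
For large $c_2$, the hypothesis gives $32K\delta\le c_0/(K^3\log^2d)$. Intersect the events of Lemma~\ref{lem:rifle} and Theorem~\ref{thm:lower}. \qed

\subsection{Randomly Missing Values: The Upper Bounds}
\noindent\textbf{Proof of Lemma~\ref{lem:rifle}:}
By a Chernoff bound, with probability at least $0.95$ every pair of variables is observed in at least $n\rho^2/2$ rows. The products $x_ix_k$ are uniformly subexponential. Bernstein's inequality, conditional on the masks, and a union bound give the first claim.

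Members of $\mathcal B$ differ by at most $2\delta$ in each entry. If $\theta$ attains $R_t^*$, its residual vector has $\ell_1$ norm at most $4$. Hence $R_\Sigma(t,\theta_t^{\rm rob})\le V_t\le\max_{C\in\mathcal B}R_C(t,\theta)\le R_t^*+32\delta$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:enough}:}
\textbf{(a)} Let $\tilde x_i$ be row $i$ with missing entries set to zero, divided by $\rho$. Let $W=n^{-1}\sum_i\tilde x_i\tilde x_i^T$. The matrix $\widetilde\Sigma=W-(1-\rho)\diag W$ is unbiased for $\Sigma$, and $\E W\preceq\Gamma:=\Sigma+\rho^{-1}I$.

The quantity $|\Gamma^{-1/2}\tilde x_i|^2$ is at most $\rho^{-1}$ times the number of observed entries times the largest squared entry of the full row. Masks and values are independent, so
\[
\E\max_i|\Gamma^{-1/2}\tilde x_i|^2=O\big(\rho^{-1}(\rho d+\log n)\log(nd)\big)=O\big(d\log^2(nd)\big).
\]
Let $\gamma=c_5\sqrt{d\log^3(nd)/(n\rho^2)}$ with $c_5$ large. If $\gamma>1/2$, output $\hC=I$, whose rule has risk at most one. Otherwise, Rudelson's and Markov's inequalities give $\pm(W-\E W)\preceq(\rho\gamma/3)\Gamma$ with probability at least $0.9$. On this event, the diagonal entries of $W-\E W$ are at most $2\gamma/3$ in absolute value. Hence $\pm(\widetilde\Sigma-\Sigma)\preceq\gamma(\Sigma+I)$.

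Output $\hC=\widetilde\Sigma+\gamma I$, or $I$ if this matrix is not positive semidefinite. On the same event,
\[
(1-\gamma)\Sigma\preceq\hC\preceq(1+\gamma)\Sigma+2\gamma I .
\]
The residual vector that attains $R_t^*\le1$ has squared norm at most $10$. Since $\theta_t(\hC)$ minimizes $R_{\hC}(t,\cdot)$,
\[
R_\Sigma\big(t,\theta_t(\hC)\big)\le\frac{(1+\gamma)R_t^*+20\gamma}{1-\gamma}\le R_t^*+44\gamma .
\]

\noindent\textbf{(b)} Let $\hat v_t$ be the residual vector of $\theta_t(\hC)$. Each inner minimizer in $F$ is unique, so $\nabla F(C_\pi)=\E_\pi\hat v_t\hat v_t^T$. Optimality of $C_\pi$ gives $\E_\pi\hat v_t^T(\Sigma-C_\pi)\hat v_t\le0$. Let $v_t$ be the residual vector that attains $R_t^*$. Then
\[
\E_\pi\hat v_t^T\Sigma\hat v_t\le\E_\pi\hat v_t^T\hC\hat v_t\le\E_\pi v_t^T\hC v_t\le\E_\pi R_t^*+32\delta+10\delta,
\]
as claimed. \qed

\subsection{Merged Datasets}
\begin{lemma}\label{lem:reflect}
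Suppose that $\hC$ is a completion and that $C\preceq\kappa\hC$ for every completion $C$. Then the rule \eqref{eq:plug} has price at most $(1+\sqrt\kappa)^2/4$, for $\kappa\ge1$.
\end{lemma}
\begin{proof}
Consider the seminorms $\|v\|=\max_C(v^TCv)^{1/2}$ and $\|v\|_\circ=(v^T\hC v)^{1/2}$. They satisfy $\|v\|_\circ\le\|v\|\le\sqrt\kappa\,\|v\|_\circ$. For a given task, let $\hat v$ and $v$ be the residual vectors of the one-matrix rule and the robust rule. The normal equations give $\hat v^T\hC(v-\hat v)=0$, so $\|2\hat v-v\|_\circ=\|v\|_\circ$. Therefore
\[
2\|\hat v\|\le\|v\|+\|2\hat v-v\|\le\|v\|+\sqrt\kappa\,\|v\|_\circ\le(1+\sqrt\kappa)\|v\| . \qedhere
\]
\end{proof}

For the lower bounds, we \emph{place} a variable on a nonempty connected set of vertices by putting one copy of it in each of those blocks. Two variables \emph{touch} if their sets intersect or are joined by an edge. The difference of two adjacent copies has known variance zero, so all copies of a variable coincide under every completion. Completions thus correspond exactly to positive semidefinite matrices on the original variables that agree with $\Sigma$ on touching pairs.

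\begin{lemma}\label{lem:hard}
Let $G$ be connected, and place variables $x_1,\dots,x_p$ on it using $p'$ copies in total. Let $\mathcal D$ be the space of symmetric $p\times p$ matrices that vanish on touching pairs, including the diagonal. Let $U\in\R^{N\times p}$ have rank $N$, and let $\mathcal F=\{U\Delta U^T:\Delta\in\mathcal D\}$. Assume that
\begin{enumerate}
\item[(i)] $\mathcal F$ contains every symmetric matrix with zero diagonal;
\item[(ii)] if $F\in\mathcal F$ and $I+F\succeq0$, then the diagonal entries of $I+F$ are at most $\nu$.
\end{enumerate}
Let $A$ be a symmetric $N\times N$ matrix with entries in $[-1,1]$, and let $A_+$ be its positive spectral part. If $d\ge p'+N|G|$, then
\[
\price(G,d)\ge\frac1\nu\Big(\frac{\tr A_+}{N}\Big)^2 .
\]
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the range $\mathcal W$ of $A_+$. Let the columns of $Z$ form an orthonormal basis of $\ker U$. Take independent $w\sim N(0,TP)$, $e\sim N(0,I_N)$ and $g\sim N(0,TI)$, and set
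\[
x=U^+(w+e)+Zg .
\]
Place every coordinate of $w$ on all of $G$, and let $\Sigma$ be the covariance of the copies of $(x,w)$. The tasks below use one fixed copy of each variable. Note that $e=Ux-w$ and $g=Z^Tx$.

\emph{Minimax risk.} A completion changes only the covariance of $x$, by some $\Delta\in\mathcal D$. The covariance of $e$ then becomes $I+U\Delta U^T$. By (ii), the predictor $(Ux)_a$ shows that the task of predicting $w_a$ from $x$ has $V_t\le\nu$.

\emph{Worst-case risk of any predictor.} Fix $\eta\in(0,1)$. For each $s\in\{\pm1\}^N$, use (i) to choose $\Delta_s\in\mathcal D$ with $U\Delta_sU^T=(1-\eta)(ss^T-I)$. After this change, $w$ is still uncorrelated with $(e,g)$, and the covariance of $(e,g)$ is
\[
\begin{pmatrix}(1-\eta)ss^T&0\\0&0\end{pmatrix}+
\begin{pmatrix}\eta I&U\Delta_sZ\\Z^T\Delta_sU^T&TI+Z^T\Delta_sZ\end{pmatrix}.
\]
For all large $T$, the second matrix is positive semidefinite for every $s$. So each $\Delta_s$ gives a completion.

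Suppose that a rule predicts $w$ by $\Theta x$. Put $Q=\Theta U^+$, with rows $Q_a$. The error is $(Q-I)w+Qe+\Theta Zg$. Choosing $s$ to match the signs of $Q_a$ shows that the worst-case risk for $w_a$ is at least
\[
T\,\big|((Q-I)P)_a\big|^2+(1-\eta)\|Q_a\|_1^2 .
\]
If the rule has price at most $\alpha<\infty$, it follows that
\begin{equation}\label{eq:Q}
\max_a\|Q_a\|_1\le\sqrt{\frac{\alpha\nu}{1-\eta}},\qquad\|(Q-I)P\|_F\le\sqrt{\frac{N\alpha\nu}{T}} .
\end{equation}

\emph{Both kinds of rule satisfy $P\Theta=\Theta$.} For a completion $C$, the block $C_{wx}=\Sigma_{wx}$ has its columns in $\mathcal W$. So does $C_{wx}C_{xx}^+$, and so does any average of such matrices. This handles pooled rules.

Now let $\hC\succeq0$ be arbitrary, with finite price. Choose $J\subseteq[N]$ of size $\dim\mathcal W$ and a matrix $\Lambda$ with range $\mathcal W$ such that $w=\Lambda w_J$ on $\mathcal W$. For $a\notin J$, the task of predicting $w_a$ from $(w_J,x)$ has $V_t=0$. Under $\Sigma$, the covariance of $(w_J,x)$ is nonsingular. The fitted coefficients for this task must therefore be exactly $(\Lambda_a,0)$. Their normal equations give $\hC_{wx}=\Lambda\hC_{w_Jx}$. Hence $\Theta=\hC_{wx}\hC_{xx}^+$ again has its columns in $\mathcal W$.

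\emph{Trace duality.} We have $PQ=Q$, $AP=PA_+=A_+$ and $\|A_+\|_F\le N$. Therefore
\[
\sum_a\|Q_a\|_1\ge\tr(AQ)=\tr(A_+QP)\ge\tr A_+-N\|(Q-I)P\|_F .
\]
For any $\alpha>\price(G,d)$, each of these instances has a rule of price at most $\alpha$. Substitute \eqref{eq:Q}, let $T\to\infty$, and then let $\eta\to0$. This gives $N\sqrt{\alpha\nu}\ge\tr A_+$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:merge}:}

\emph{Upper bound for all graphs.} By convexity, some completion has a range $\mathcal R$ that contains the ranges of all completions. Let $\hC$ maximize the determinant on $\mathcal R$. First-order optimality gives $\tr(\hC^+C)\le\dim\mathcal R\le d$ for every completion $C$. Hence $C\preceq d\hC$, and Lemma~\ref{lem:reflect} applies.

\emph{Upper bound for chordal graphs.} The maximal cliques of a chordal graph can be ordered as $I_1,\dots,I_m$ so that, for $a\ge2$, the set $S_a=I_a\cap\bigcup_{b<a}I_b$ lies in a single earlier clique. Put $S_1=\emptyset$ and $J_a=I_a\setminus S_a$. Identifying blocks with their variables, define
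\[
\xi_a=x_{J_a}-\Sigma_{J_aS_a}\Sigma_{S_aS_a}^+x_{S_a}.
\]
The map $x\mapsto(\xi_1,\dots,\xi_m)$ is block triangular and invertible. Each $\xi_a$ involves only one clique, so it has the same covariance $\Gamma_a$ under every completion.

Let $\hC$ be the covariance of $x$ when the $\xi_a$ are uncorrelated and have covariances $\Gamma_a$. We check by induction that $\hC$ agrees with $\Sigma$ on each $I_a$. It agrees on $S_a$, which lies in an earlier clique. Also, $\xi_a$ is uncorrelated with $x_{S_a}$ under both matrices. So $\hC$ is a completion.

By Cauchy--Schwarz, a positive semidefinite matrix with $m$ diagonal blocks is dominated by $m$ times its block diagonal. In the coordinates $\xi$, this says that $C\preceq m\hC$ for every completion $C$. Lemma~\ref{lem:reflect} applies again.

\emph{Choice of $A$.} For $N=4^k$, take $A=(2I_4-\mathbf 1\mathbf 1^T)^{\otimes k}$. Its entries are $\pm1$, and it satisfies $A^2=NI$ and $\tr A=N$. Thus
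\begin{equation}\label{eq:had}
\frac{\tr A_+}{N}=\frac{1+\sqrt N}{2}.
\end{equation}
For a prime $r\equiv1\pmod4$ and $N=r+1$, \citet{paley} gives a symmetric matrix with zero diagonal, other entries $\pm1$, and $A^2=rI$. For this matrix, $\tr A_+/N=\sqrt r/2$.

\emph{Lower bound for chordal graphs.} Take $N\le m$ distinct maximal cliques $I_1,\dots,I_N$. For each $a$ and each vertex $v\in I_a$, place a variable $x_{a,v}$ on $v$. Let
\[
(Ux)_a=\sum_{v\in I_a}x_{a,v}.
\]
Variables with the same index $a$ touch, so every matrix in $\mathcal F$ has zero diagonal, and we may take $\nu=1$. For $a\ne b$, maximality gives distinct nonadjacent vertices $v\in I_a$ and $v'\in I_b$. The entry of $\Delta$ for the pair $(x_{a,v},x_{b,v'})$ is free, and it affects only the entries $(a,b)$ and $(b,a)$ of $U\Delta U^T$. So (i) holds.

The instance has at most $2m|G|$ variables. Apply Lemma~\ref{lem:hard} and \eqref{eq:had} with $N$ the largest power of four not exceeding $m$. This gives the equality case and the bound $m/16$. By the prime number theorem for arithmetic progressions, there is a prime $r\equiv1\pmod4$ with $(1-o(1))m\le r<m$. Paley's matrix then gives the lower bound $(1-o(1))\,m/4$.

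\emph{Lower bound for other graphs.} Let $v_1,\dots,v_\ell$ be an induced cycle. Leave all other blocks empty, so that we may take $G$ to be this cycle. The claim is trivial for $d<6\ell$. Otherwise, let $N\ge4$ be the largest power of four not exceeding $2d/(3\ell)$.

For $1\le k\le N/2$, take two vectors $\xi_k,\zeta_k\in\R^2$. Place the two coordinates of $\xi_k$ on $\{v_1\}$ and $\{v_3\}$. Place those of $\zeta_k$ on $\{v_2\}$ and $\{v_4,\dots,v_\ell\}$. Choose distinct angles $\varphi_k\in(0,\pi/2)$, and let $O_k$ be the rotation by $\varphi_k$. Let the $k$th pair of coordinates of $Ux$ be $\xi_k+O_k\zeta_k$.

Every coordinate of $\xi_k$ touches every coordinate of $\zeta_l$. Between $\xi_k$ and $\xi_l$, only coordinates in the same position touch, and the same holds for $\zeta_k$ and $\zeta_l$. Hence the $(k,l)$ block of $U\Delta U^T$ is
\[
X_{kl}+O_kY_{kl}O_l^T .
\]
Here $X_{kl}$ and $Y_{kl}$ are $2\times2$ matrices with zero diagonal, which are arbitrary except that $X_{lk}=X_{kl}^T$ and $Y_{lk}=Y_{kl}^T$.

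The diagonal blocks have trace zero, so (ii) holds with $\nu=2$. Taking $Y_{kk}=0$ produces any symmetric diagonal block with zero diagonal. For $k\ne l$, write $\mu=\cos\varphi_k\sin\varphi_l$ and $\mu'=\sin\varphi_k\cos\varphi_l$. If $Y_{kl}$ has upper entry $y_1$ and lower entry $y_2$, the diagonal of $O_kY_{kl}O_l^T$ is
\[
(-\mu y_1-\mu'y_2,\ \ \mu'y_1+\mu y_2).
\]
This linear map of $(y_1,y_2)$ has determinant $\mu'^2-\mu^2=\sin(\varphi_k+\varphi_l)\sin(\varphi_k-\varphi_l)\ne0$. So $Y_{kl}$ can produce any diagonal, and $X_{kl}$ then sets the other two entries. This proves (i).

The instance has $3N\ell/2\le d$ variables. Lemma~\ref{lem:hard} and \eqref{eq:had} give $\price(G,d)\ge N/8\ge d/(48\ell)$. \qed

\begin{remark}[Nonsingular instances]\label{rem:pd}
For one-matrix rules, both lower bounds remain true if $\Sigma$ must be positive definite.

In Theorem~\ref{thm:lower}, add independent noise of variance $\eta=\epsilon/(20K)$ to every variable before rescaling. A method can simulate this noise. No risk decreases, and $R_t^*$ grows by at most $10\eta$. So the bound holds with $\epsilon/2$ in place of $\epsilon$.

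In Lemma~\ref{lem:hard}, suppose that $\hC_k$ has price at most $\alpha$ for $\Sigma+I/k$. The set $\cC_G(\Sigma+I/k)$ contains $\cC_G(\Sigma)+I/k$. These sets are uniformly bounded, and their limit points as $k\to\infty$ lie in $\cC_G(\Sigma)$. Hence $\theta_t(\hC_k)$ has worst-case risk at most $\alpha V_t+o(1)$ over $\cC_G(\Sigma)$. The covariance of $(w_J,x)$ is nonsingular, so the matrices $\Theta_k$ are bounded, and the normal equations give $\Theta_k=(\Lambda+o(1))(\Theta_k)_J+o(1)$. Any limit point $\Theta$ satisfies \eqref{eq:Q} and $P\Theta=\Theta$, which is all that the trace argument uses.
\end{remark}

\end{document}
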